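\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}

\title{The Contraction Order of Runge--Kutta Dynamics in Euclidean Norms:\\ Classification and a Sharp Barrier at Five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over a time interval of length $h$, a system that contracts at rate $\lambda$ multiplies distances by at most $e^{-h\lambda}$. Kawano and Bullo showed that algebraically stable Runge--Kutta methods inherit strong contractivity in weighted $\ell_2$-norms when the vector field has a finite Lipschitz constant $\ell$. Their factor agrees with $e^{-h\lambda}$ to first order. In this paper, we find the exact order of agreement for the best possible factor. For every consistent Runge--Kutta method and every fixed finite ratio $\ell/\lambda\ge2$, we determine from the coefficients the largest integer $q$ such that the worst-case $\ell_2$ factor is at most $e^{-h\lambda}+O((h\lambda)^{q+1})$ as $h\lambda\to0$. This order never exceeds five, whatever the number of stages. It is two for all Gauss methods and three for all Radau~IIA methods with at least two stages. Among the Lobatto~IIIC methods, only the four-stage method has order five. For that method we also remove the Lipschitz assumption and obtain the optimal factor in closed form for every step size. It equals $e^{-h\lambda}+(h\lambda)^6/1800+O((h\lambda)^7)$.
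\end{abstract}

\section{Introduction}

\emph{Problem Description and Motivation:}
The contraction rate of a system enters its convergence estimates and its robustness margins. Once the system is discretized, this role passes to the contractivity factor of the numerical step. One therefore wants to know how much of the rate survives, and not only whether the factor is below one. Runge--Kutta methods can approximate smooth trajectories to any order. Can they also reproduce the factor $e^{-h\lambda}$ to any order, when only the rate $\lambda$ and a Lipschitz constant $\ell$ of the vector field are known? For Euclidean norms and $\ell\ge2\lambda$, we show that they cannot, and we find the order that each method achieves.

\medskip
\emph{Literature Review:}
Preservation of weak contractivity in Euclidean norms is the B-stability of Butcher~\cite{Bu75}. It follows from algebraic stability~\cite{BB79,Cr79}, that is, from
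\begin{equation}\label{eq:M}
 b\ge0,\qquad M:=[b]A+A^\top[b]-bb^\top\succeq0,
\end{equation}
and the converse holds for irreducible methods~\cite{HS81}. Burrage and Butcher~\cite{BB80} obtained quantitative bounds by replacing $[b]$ with other diagonal multipliers. Hairer and Zennaro~\cite{HZ96} studied the optimal factor under a one-sided Lipschitz condition alone, called the error growth function. They expressed it as the value of a finite-dimensional extremal problem, proved that it is superexponential, and derived computable upper bounds. This theory, with closed forms for one- and two-stage examples, is presented in~\cite[Section IV.12]{HW96}. In general norms, contractivity limits the classical order of a method~\cite{Sp83,Kr91}. There is no such limit in Euclidean norms, where algebraically stable methods of every order exist.

Within contraction theory~\cite{LS98}, Kawano and Bullo~\cite[Section 4.2]{KB26} recently proved that a well-defined method satisfying~\eqref{eq:M} has the $\ell_2$ contractivity factor
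\begin{equation}\label{eq:KB}
 \rho_{\rm KB}=\left(1-\frac{2h\lambda\|b\|_1}{\|I+h\ell|A|\|^2_{2,[b]^{1/2}}}\right)^{1/2}.
\end{equation}
For a consistent method and $\ell>\lambda$, this exceeds $e^{-h\lambda}$ by a term of order $h^2$; see~\eqref{eq:KBlow} below. We know of no earlier work that determines the order of the optimal factor for general methods, or shows that this order is bounded.

\medskip
\emph{Contributions:}
All results concern consistent methods and weighted $\ell_2$-norms.

First, for each fixed finite $\ell/\lambda\ge2$, we compute the order $q$ to which the optimal factor reproduces $e^{-h\lambda}$ (Theorem~\ref{thm:order}). After redundant stages are removed, $q=0$ if a weight is negative, and otherwise $q=\min\{p,\nu+1\}$. Here $p$ is the order of the underlying quadrature, and $\nu\in\{0,\dots,4\}$ counts how many of four successive algebraic conditions hold, the first being $M\succeq0$. For small steps, this improves the order of~\eqref{eq:KB} for every algebraically stable method with $p\ge2$.

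Second, we prove an order barrier (Theorem~\ref{thm:barrier}). If $\ell\ge2\lambda$, the optimal factor of any method exceeds $e^{-h\lambda}$ by at least a positive multiple of $(h\lambda)^6$ for all small $h\lambda$.

Third, we show that the four-stage Lobatto~IIIC method attains the barrier even without a Lipschitz bound. In that setting we compute its optimal factor for every step size (Theorem~\ref{thm:lob}).

The upper bounds use the multiplier technique of~\cite{BB80}. The lower bounds prescribe a separate Jacobian at each stage, as in~\cite{BB79,HZ96}, and use the idea of~\cite{HS81} that irreducibility allows the stages to be separated. The new ingredients are the hierarchy of conditions, the inertia argument in Lemma~\ref{lem:inertia}, and the test systems that make the upper and lower bounds meet.

\medskip
\emph{Organization:}
Section~\ref{sec:setup} defines the optimal factor and its order. Section~\ref{sec:gen} states the classification and the barrier, and applies them to the classical families. Section~\ref{sec:lob} treats the four-stage Lobatto~IIIC method, and Section~\ref{sec:con} lists what remains open. The theorems are proved in the appendices.

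\medskip
\emph{Notation:}
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\1$ for the vector of ones, and $[b]$ for the diagonal matrix with diagonal $b$. Inequalities between vectors and the absolute value $|A|$ are entrywise, and $\succeq$ is the semidefinite order. The matrix norm in~\eqref{eq:KB} is induced by $(x^\top[b]x)^{1/2}$. The real polynomials of degree at most $j$ form the space $\cP_j$. The letters $\gamma$ and $C$ denote positive constants that may change from line to line.

\section{Problem Setup}\label{sec:setup}

Let $0<\lambda\le\ell\le\infty$. We consider systems $\dot x=f(t,x)$, where $f:\bR\times\bR^n\to\bR^n$ is continuous and satisfies
\begin{equation}\label{eq:class}
 \ip{f(t,x)-f(t,x')}{x-x'}\le-\lambda\|x-x'\|^2,\qquad
 \|f(t,x)-f(t,x')\|\le\ell\|x-x'\|
\end{equation}
for all $t,x,x'$. The second condition is void if $\ell=\infty$. A weighted norm $(x^\top Px)^{1/2}$ with $P\succ0$ is reduced to this case by the change of variables $x\mapsto P^{1/2}x$.

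One step of the Runge--Kutta method with $A\in\bR^{s\times s}$ and $b\in\bR^s$ is
\begin{equation}\label{eq:RK}
 x_{k+1}=x_k+h\sum_{j=1}^s b_jf(t_k+c_jh,y_j),\qquad
 y_i=x_k+h\sum_{j=1}^s a_{ij}f(t_k+c_jh,y_j).
\end{equation}
Throughout, the method is \emph{consistent}: $b^\top\1=1$ and $c=A\1$. We put
\[
 \alpha:=h\lambda,\qquad \kappa:=\ell/\lambda .
\]
By the Banach fixed-point theorem, the stage equations have a unique solution if $\kappa\alpha\|A\|_\infty<1$.

\begin{defn}\textbf{(Optimal Factor and Contraction Order)}
The \emph{optimal factor} $\rho(\alpha,\kappa)$ is the supremum of $\|x_{k+1}-x'_{k+1}\|/\|x_k-x'_k\|$ over all dimensions $n$, all $f$ satisfying~\eqref{eq:class}, and all pairs of solutions of~\eqref{eq:RK} with the same $t_k$ and with $x_k\ne x_k'$. For fixed $\kappa<\infty$, the \emph{contraction order} $q$ is the supremum of the integers $j$ such that
\[
 \rho(\alpha,\kappa)\le e^{-\alpha}+O(\alpha^{j+1})\qquad\text{as }\alpha\to0^+ .
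\]
\end{defn}

Rescaling time shows that the optimal factor depends on $h,\lambda,\ell$ only through $\alpha$ and $\kappa$. It is nondecreasing in $\kappa$. Contraction order $q$ means that the method is guaranteed to contract at a rate of at least $\lambda(1-O(\alpha^q))$ per unit time.

For comparison, \eqref{eq:M} implies $b^\top|A|\1\ge b^\top c\ge1/2$. Testing the matrix norm in~\eqref{eq:KB} on $\1$ then gives
\begin{equation}\label{eq:KBlow}
 \rho_{\rm KB}^2\ge1-\frac{2\alpha}{(1+\kappa\alpha/2)^2}
 =e^{-2\alpha}+2(\kappa-1)\alpha^2+O(\alpha^3).
\end{equation}

We use the usual notion of irreducibility~\cite[Section IV.12]{HW96}.

\begin{defn}\label{def:irr}\textbf{(Irreducibility)}
A method is \emph{irreducible} if
\begin{enumerate}[label=(\roman*),nosep]
\item the partition of $\{1,\dots,s\}$ into singletons is the only partition for which the space of vectors that are constant on each block is invariant under $A$, and
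\item there is no nonempty set $S$ of stages with $b_i=0$ and $a_{ji}=0$ for all $i\in S$, $j\notin S$.
\end{enumerate}
\end{defn}

If (i) fails, the stages in each block can be merged. If (ii) fails, the stages in $S$ can be deleted. For $\kappa<\infty$ and small $\alpha$, uniqueness of the stages shows that neither operation changes $x_{k+1}$. Hence every method has the same optimal factor as some irreducible method in this range.

\section{General Runge--Kutta Methods}\label{sec:gen}

\subsection{Conditions on the Coefficients}

Let $E=\bR^{2s+2}$, with elements $u=(u_-,u_+,(u_i,\dot u_i)_{i=1}^s)$, and write $\dot u=(\dot u_i)_{i=1}^s$. The entries represent an initial value, a final value, and a value and a slope at each stage. We make $E$ a commutative algebra by multiplying values entrywise and giving $uv$ the slopes $\dot u_iv_i+u_i\dot v_i$.

A smooth function $g(t)$ defines the element $(g(0),g(1),(g(c_i),g'(c_i))_i)$, which we also call $g$. This identification respects products. In particular $1$, $t$ and $e^{2\alpha t}$ are elements of $E$. Define
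\begin{align*}
 \tau(u)&:=u_--u_++b^\top\dot u,\\
 V&:=\{u\in E:\ u_+=u_-+b^\top\dot u,\ \ u_i=u_-+(A\dot u)_i\text{ for all }i\},\\
 K&:=\{u\in V:\ M\dot u=0\},\qquad K_0:=\{u\in K:\ \tau(tu^2)=0\}.
\end{align*}
The space $V$ consists of the data of one scalar Runge--Kutta step. It has dimension $s+1$ and contains $1$ and $t$. Expanding the product gives the identity behind algebraic stability~\cite{BB79,Cr79}:
\begin{equation}\label{eq:tauM}
 \tau(uv)=\dot u^\top M\dot v\qquad(u,v\in V).
\end{equation}
Thus $\tau(uv)=0$ for $u\in K$ and $v\in V$. Note that $1\in K$.

For $j\ge1$ we have $\tau(t^j)=j\sum_ib_ic_i^{j-1}-1$. The \emph{quadrature order} $p$ is the largest integer such that $\tau$ vanishes on $\cP_p$. It satisfies $1\le p\le2s$. Consider the following conditions:
\begin{enumerate}[label=(S\arabic*),leftmargin=3.5em,itemsep=1pt]
\item $M\succeq0$;
\item $\tau(tu^2)\ge0$ for all $u\in K$;
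\item $tu\in K$ for all $u\in K_0$;
\item there is $\delta$ in the range of $M$ such that $\tau(t^3u^2)\le\sum_i\delta_iu_i\dot u_i$ for all $u\in K_0$.
\end{enumerate}
Let $\nu\in\{0,\dots,4\}$ be the largest number such that the first $\nu$ conditions hold. Under (S2) the set $K_0$ is a subspace. Hence (S1)--(S3) can be checked by linear algebra, and (S4) is a linear matrix inequality in $\delta$.

\subsection{Contraction Order}

Our main result expresses the contraction order through $p$ and $\nu$.

\begin{thm}\label{thm:order}\textbf{\textup{(Contraction Order with respect to $\ell_2$-Norms)}}
Let $2\le\kappa<\infty$, and consider a consistent irreducible Runge--Kutta method. If some $b_i$ is negative, then $q=0$. If $b\ge0$, then
\[
 q=\min\{p,\nu+1\}.
\]
\end{thm}
\begin{proof} See Appendix~\ref{app:gen}. \end{proof}

In particular $q\le5$. The corresponding lower bound holds at every sufficiently small step size.

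\begin{thm}\label{thm:barrier}\textbf{\textup{(Order Barrier)}}
For every consistent Runge--Kutta method there are $\gamma,\alpha_0>0$ such that
\[
 \rho(\alpha,\kappa)\ge e^{-\alpha}+\gamma\alpha^6
 \qquad\text{for all }0<\alpha\le\alpha_0\text{ and }2\le\kappa\le\infty .
\]
This remains true if only autonomous $C^1$ vector fields are admitted in the definition of $\rho$.
\end{thm}
\begin{proof} See Appendix~\ref{app:gen}. \end{proof}

The barrier does not conflict with classical order theory. Condition~\eqref{eq:class} places no bound on higher derivatives of $f$, and the worst vector field depends on $h$. Some restriction on $\kappa$ is necessary. Indeed, $\kappa=1$ forces $f(t,x)=-\lambda x+f(t,0)$, and then $q$ is at least the classical order.

\subsection{Examples}\label{sec:ex}

The Gauss, Radau~IIA and Lobatto~IIIC methods~\cite[Section IV.5]{HW96} have distinct nodes and positive weights, so they are irreducible. Their quadrature orders are $2s$, $2s-1$ and $2s-2$. By the classical remainder formulas, $\tau(t^{p+1})$ is negative for the Gauss methods and positive for the other two families.

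\emph{Explicit methods.} Here $M_{ii}=-b_i^2$, so (S1) fails. An irreducible explicit method therefore has $q\le1$.

\emph{Gauss methods.} These are collocation methods, so $V=\cP_s$. By~\eqref{eq:tauM}, $M=0$ and $K=V$. Condition (S2) fails for $u=t^s$. Hence $\nu=1$.

\emph{Radau IIA methods.} Again $V=\cP_s$, and $\tau(u^2)$ is a positive multiple of the squared coefficient of $t^s$ in $u$. Thus (S1) and (S2) hold with $K=K_0=\cP_{s-1}$. Condition (S3) fails for $u=t^{s-1}$. Hence $\nu=2$.

\emph{Lobatto IIIC methods.} These methods have $c_1=0$, $c_s=1$, $a_{i1}=b_1$ and stage order $s-1$. The last property gives $\cP_{s-1}\subset V$. Also, $V$ contains the element $\iota$ with $\iota_-=1$, $\dot\iota_1=-1/b_1$ and all other entries zero. Therefore
\begin{equation}\label{eq:Vlob}
 V=\cP_{s-1}\oplus\bR\iota,\qquad \tau\big((g+\theta\iota)^2\big)=\theta^2\quad(g\in\cP_{s-1},\ \theta\in\bR).
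\end{equation}
It follows that (S1)--(S3) hold, with $K=\cP_{s-1}$ and $K_0=\cP_{s-2}$. For $s=2,3$ this already gives $q=p$.

The kernel of $M$ consists of the nodal values of polynomials in $\cP_{s-2}$. So the right-hand side in (S4) is an arbitrary fixed multiple of the divided difference $(uu')[c_1,\dots,c_s]$. If $\theta$ is the coefficient of $t^{s-2}$ in $u$, the left-hand side is $\theta^2\tau(t^{2s-1})$. For $s=4$ the divided difference equals $2\theta^2$, so (S4) holds. For $s\ge5$, take $u=t^{s-2}+\beta t^2$. The divided difference is affine in $\beta$ with slope $s$. It vanishes for some $\beta$, so (S4) fails.

For $2\le\kappa<\infty$, the contraction orders are therefore as follows.
\[
\begin{array}{l|ccccc}
 & s=1&s=2&s=3&s=4&s\ge5\\ \hline
 \text{Gauss}&2&2&2&2&2\\
 \text{Radau IIA}&1&3&3&3&3\\
 \text{Lobatto IIIC}&-&2&4&5&4
\end{array}
\]

\section{The Four-Stage Lobatto IIIC Method}\label{sec:lob}

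\subsection{Exact Contractivity Factor}

Theorem~\ref{thm:order} concerns small steps, and its constants may depend on $\kappa$. For the method of contraction order five found above, both restrictions can be removed.

\begin{thm}\label{thm:lob}\textbf{\textup{(Optimal Factor without a Lipschitz Bound)}}
For the four-stage Lobatto~IIIC method and any $\alpha>0$, put
\[
 T:=\max\left\{\frac{1+\sqrt{1+\alpha^2/5}}{\alpha},\ \frac{\alpha+7}{\alpha+5}\right\},
 \qquad w:=\frac{T+1}{T-1}.
\]
\begin{enumerate}[label=\textup{(\roman*)}]
\item The stage equations have a unique solution for every continuous $f$ satisfying~\eqref{eq:class} with $\ell=\infty$, and
\begin{equation}\label{eq:lob}
 \rho(\alpha,\infty)=\frac{12}{1+2(\alpha+6)w-w^2}<1 .
\end{equation}
\item As $\alpha\to0^+$, uniformly in $2\le\kappa\le\infty$,
\[
 \rho(\alpha,\kappa)=e^{-\alpha}+\frac{\alpha^6}{1800}+O(\alpha^7).
\]
\end{enumerate}
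\end{thm}
\begin{proof} See Appendix~\ref{app:lob}. The solvability statement is known and is included for completeness. \end{proof}

\subsection{Numerical Example}

Let $h\lambda=1$. The factor of the flow is $e^{-1}\approx0.36788$. Formula~\eqref{eq:lob} gives $w\approx2.82574$ and the factor $0.36837$, however stiff the system is. In contrast, minimizing the middle term of~\eqref{eq:KBlow} over $\alpha$ shows that $\rho_{\rm KB}\ge\sqrt{1-1/\kappa}$ at every step size. For $\kappa=100$ this is above $0.99$.

\section{Conclusion}\label{sec:con}

For Euclidean norms and finite $\ell/\lambda\ge2$, we have determined the order to which each consistent Runge--Kutta method preserves the contraction rate. The matrix inequality of algebraic stability is the first of four conditions that govern this order, and the largest possible order is five. The four-stage Lobatto~IIIC method attains it with a constant that is independent of stiffness. We have not classified general methods for $1<\kappa<2$ or for $\kappa=\infty$, and we have not addressed the $\ell_1$- and $\ell_\infty$-results of~\cite{KB26}.

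\appendix

\section{Proofs of Results in Section~\ref{sec:gen}}\label{app:gen}

In Sections~\ref{app:aux}--\ref{app:low} the method is irreducible, $2\le\kappa<\infty$, and $\alpha>0$ is sufficiently small.

\subsection{Auxiliary Results}\label{app:aux}

We give $V$ the norm $|u|^2=u_-^2+\|\dot u\|^2$ and the symmetric bilinear form
\[
 F(u,v):=\tau(e^{2\alpha t}uv),\qquad F(u):=F(u,u).
\]
An $n$-tuple $u=(u^1,\dots,u^n)\in V^n$ has entries $u_\pm,u_i,\dot u_i\in\bR^n$. We extend quadratic maps from $V$ to $V^n$ by summing over components. By the definition of $\tau$,
\begin{equation}\label{eq:energy}
 \|u_-\|^2-e^{2\alpha}\|u_+\|^2=F(u)+2\sum_ib_ie^{2\alpha c_i}r_i,
 \qquad r_i:=-\ip{\dot u_i+\alpha u_i}{u_i}.
\end{equation}
Two solutions of~\eqref{eq:RK} define an \emph{increment} $u\in V^n$, with $u_-=x_k-x_k'$, $u_+=x_{k+1}-x'_{k+1}$, $u_i=y_i-y_i'$ and $\dot u_i=h(f(t_k+c_ih,y_i)-f(t_k+c_ih,y_i'))$. By~\eqref{eq:class}, an increment satisfies $r_i\ge0$ and $\|\dot u_i\|\le\kappa\alpha\|u_i\|$.

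We will use the expansions
\begin{equation}\label{eq:taylor}
 e^{2x}(1-x)=1+x+O(x^3),\qquad
 e^{2x}(1-x)^2=1-x^2-\tfrac23x^3+\tfrac4{15}x^5+O(x^6).
\end{equation}

Let $d\ge0$ be the largest integer with $\cP_d\subset K$. By~\eqref{eq:tauM}, $\tau$ vanishes on $\cP_{2d}$, so $d$ is finite and $p\ge2d$. Moreover,
\begin{equation}\label{eq:d}
 \nu\ge1,\ p\ge2\ \Longrightarrow\ d\ge1;
 \qquad\qquad
 \nu\ge3\ \Longrightarrow\ \tau(t^{2d+1})>0,\ \ p=2d .
\end{equation}
The first implication holds because $\tau(t^2)=\1^\top M\1$. For the second, (S2) gives $\tau(t^{2d+1})\ge0$, and equality would give $t^{d+1}\in K$ by (S3).

For $k\in K_0$ we write $G(k):=\tau(t^3k^2)$ and $\Lambda(k):=(k_i\dot k_i)_{i=1}^s\in\bR^s$. If $\nu\ge3$, then $k$ and $tk$ lie in $K$. So~\eqref{eq:taylor} gives, for $v\in V$,
\begin{equation}\label{eq:K0}
 F\big((1-\alpha t)k\big)=-\tfrac23\alpha^3G(k)+O(\alpha^5|k|^2),\qquad
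 F\big((1-\alpha t)k,v\big)=O(\alpha^3|k||v|).
\end{equation}
Since $G(t^{d-1})>0$, the form $F$ still has a negative direction at order $\alpha^3$ when (S1)--(S3) hold. This is the source of the barrier.

\begin{lem}\label{lem:form}\textbf{\textup{(Lower Bounds on the Quadratic Form)}}
We have $F(u)\ge-C\alpha^{\min\{\nu,3\}}|u|^2$ for $u\in V$. If $\nu=4$ and $\delta$ is as in \textup{(S4)}, then
\[
 \tilde F(u):=F(u)+\tfrac23\alpha^3\sum_i\delta_iu_i(\dot u_i+\alpha u_i)\ge-C\alpha^4|u|^2 .
\]
\end{lem}
\begin{proof}
The cases $\nu=0,1$ follow from $F(u)=\dot u^\top M\dot u+O(\alpha|u|^2)$.

Let $\nu\ge2$, and choose complements $V=K\oplus V'$ and $K=K_0\oplus K'$. For $u=k+v$ with $k\in K$ and $v\in V'$,
\[
 F(u)=\tau(v^2)+2\alpha\tau(tk^2)+O(\alpha|v||u|+\alpha^2|u|^2)
 \ge\gamma|v|^2+2\alpha\tau(tk^2)-C\alpha^2|u|^2 .
\]
This proves the case $\nu=2$. Since $\tau(tk^2)$ is positive definite on $K'$, it also shows that $F(v)\ge\gamma\alpha|v|^2$ on $K'\oplus V'$.

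Let $\nu\ge3$. For small $\alpha$, each $u\in V$ can be written as $u=(1-\alpha t)k+v$, where $k\in K_0$, $v\in K'\oplus V'$ and $|k|+|v|\le C|u|$. By~\eqref{eq:K0} and Young's inequality,
\[
 F(u)\ge-\tfrac23\alpha^3G(k)+\gamma\alpha|v|^2-C\alpha^5|u|^2 .
\]
This completes the proof of the first claim. Finally,
\[
 \tilde F(u)-F(u)=\tfrac23\alpha^3\delta^\top\Lambda(k)+O(\alpha^3|v||u|+\alpha^4|u|^2).
\]
The second claim follows from (S4) and Young's inequality.
\end{proof}

\begin{lem}\label{lem:inertia}\textbf{\textup{(Failure of (S3))}}
Assume \textup{(S1)}. Then all $b_i$ are nonzero. If $k\in K_0$ and $tk\notin K$, then there is $v\in V$ such that $F(k+2\alpha v)\le-\gamma\alpha^2$ for all small $\alpha$.
\end{lem}
\begin{proof}
If $b_i=0$, then $M_{ii}=0$, and (S1) gives $M_{ij}=b_ja_{ji}=0$ for all $j$. By Definition~\ref{def:irr}(ii), the set of such $i$ is empty. Consequently, the quadratic form
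\[
 \tau(u^2)=u_-^2-u_+^2+2\sum_ib_iu_i\dot u_i
\]
on $E$ has $s+1$ negative eigenvalues. It cannot be nonnegative on a subspace of dimension greater than $s+1=\dim V$.

Put $z=tk\in E$. Since $k\in K_0$, expansion gives
\[
 F(k+2\alpha v)=4\alpha^2Q(v)+O(\alpha^3),\qquad
 Q(v):=\tfrac12\tau(z^2)+2\tau(zv)+\tau(v^2).
\]
Suppose that $Q\ge0$ on $V$. Taking $v=0$ gives $\tau(z^2)\ge0$. Hence $\tau((z+v)^2)\ge Q(v)\ge0$ for all $v\in V$. Together with (S1), this makes $\tau(u^2)$ nonnegative on $V+\bR z$, so $z\in V$. Taking $v=-z$ now gives $\tau(z^2)\le0$. By (S1) and~\eqref{eq:tauM} we get $z\in K$, a contradiction.
\end{proof}

The next lemma allows arbitrary Jacobians at the stages, even if some nodes coincide. It adapts the stage separation idea of~\cite{HS81} to the class~\eqref{eq:class}.

\begin{lem}\label{lem:real}\textbf{\textup{(Realization of Stage Jacobians)}}
Let $\kappa\alpha\|A\|_\infty<1$. Let $J_1,\dots,J_s\in\bR^{n\times n}$ satisfy $J_i+J_i^\top\preceq-2\alpha I$ and $\|J_i\|\le\kappa\alpha$. If $u\in V^n$ and $\dot u_i=J_iu_i$ for all $i$, then $\|u_+\|\le\rho(\alpha,\kappa)\|u_-\|$. This also holds if $\rho$ is defined using only autonomous $C^1$ fields.
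\end{lem}
\begin{proof}
Take $h=1$. Let $\mathcal O$ be the nonempty open convex set of matrices that satisfy both inequalities strictly. The element $u$ is determined by $u_-$ and depends continuously on the $J_i$. We may therefore assume $J_i\in\mathcal O$.

Call an autonomous $C^1$ field \emph{strict} if its Jacobian stays in a compact subset of $\mathcal O$. Strict fields satisfy~\eqref{eq:class}. Choose a strict $f$ for which the step from $x_k=0$ has the largest number of distinct stages $y_i$. Partition the indices according to equality of the stages, and let $\mathcal U\subset\bR^s$ be the space of vectors that are constant on blocks.

For small $\theta=(\theta_i)\in\mathcal U\otimes\bR^n$, add multiples of fixed bump functions to $f$ to obtain a strict field equal to $f+\theta_i$ near $y_i$. Its stages $y(\theta)$ and slopes $z(\theta)$ solve
\[
 y=(A\otimes I)z,\qquad z_i=f(y_i)+\theta_i,
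\]
and are $C^1$ in $\theta$ by the implicit function theorem. Distinct stages remain distinct, so by maximality equal stages remain equal. Thus $y(\theta)$ and $z(\theta)$ lie in $\mathcal U\otimes\bR^n$. The displayed equations recover $\theta$ as a $C^1$ function of $z$. Hence $Dz(0)$ is injective, and maps onto $\mathcal U\otimes\bR^n$. Differentiating $y=(A\otimes I)z$ gives $A\mathcal U\subset\mathcal U$. By Definition~\ref{def:irr}(i), all $y_i$ are distinct.

For $\varepsilon>0$, choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\varepsilon,\infty)$, and satisfies $|r\chi'(r)|\le\varepsilon$. A slowly varying function of $\log r$ will do. Put
\[
 \tilde f(x):=f(x)+\sum_i\chi(\|x-y_i\|)\big(J_i-Df(y_i)\big)(x-y_i).
\]
On the $\varepsilon$-ball around $y_i$ we have $D\tilde f=(1-\chi)Df(y_i)+\chi J_i+o(1)$, uniformly as $\varepsilon\to0$. So $\tilde f$ is strict for small $\varepsilon$. It has the same stages as $f$, and $D\tilde f(y_i)=J_i$. The derivative of its one-step map at $0$ therefore sends $u_-$ to $u_+$.
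\end{proof}

\subsection{Upper Bounds}\label{app:up}

Assume $b\ge0$, and put $j=\min\{p,\nu+1\}$. We show that $q\ge j$.

Let $u\in V^n$ be an increment. After a rotation and a scaling, $u_-$ is the first unit vector. The stage equations and the Lipschitz bound give $\dot u_i=O(\alpha)$ and $u_i=u_-+O(\alpha)$. In particular,
\begin{equation}\label{eq:small}
 |u^1-1|^2+\sum_{l\ge2}|u^l|^2\le C\alpha^2 .
\end{equation}
In this subsection, constants depend only on the method and on $\kappa$. It suffices to prove that $1-e^{2\alpha}\|u_+\|^2\ge-C\alpha^{j+1}$.

\medskip
(Case $j\le4$) Put
\[
 \phi=1\quad(j=1,2),\qquad \phi=1-\alpha t\quad(j=3),\qquad \phi=1-\tfrac23\alpha^2t^2\quad(j=4).
\]
By~\eqref{eq:d}, $d\ge1$ if $j\ge2$, and $d\ge2$ if $j=4$. In each case $\phi\in V$, and $e^{2\alpha t}\phi$ is a polynomial in $\cP_d$ up to $O(\alpha^j)$. Hence $F(\phi,v)=O(\alpha^j|v|)$ for $v\in V$. Also $F(\phi)=O(\alpha^{p+1})$, because $e^{2\alpha t}\phi^2$ is a power series in $\alpha t$.

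Let $v=u^1-\phi$, so that $v=O(\alpha)$. Then~\eqref{eq:energy}, \eqref{eq:small} and Lemma~\ref{lem:form} give
\[
 1-e^{2\alpha}\|u_+\|^2\ge F(\phi)+2F(\phi,v)+F(v)+\sum_{l\ge2}F(u^l)\ge-C\alpha^{j+1}.
\]

\medskip
(Case $j=5$) Here $\nu=4$. By~\eqref{eq:d}, $p=2d\ge6$, and by Lemma~\ref{lem:inertia} all $b_i$ are positive. With $r=\sum_ir_i$, identity~\eqref{eq:energy} yields
\begin{equation}\label{eq:slack}
 1-e^{2\alpha}\|u_+\|^2=\tilde F(u)+\sum_i\big(2b_ie^{2\alpha c_i}+\tfrac23\alpha^3\delta_i\big)r_i
 \ge\tilde F(u)+\gamma r .
\end{equation}
Choose $z\in V$ with $M\dot z=\delta/3$, and put $\phi_0=1-\alpha t$. Since $\cP_3\subset K$, the vector $\delta$ is orthogonal to the nodal values of every polynomial in $\cP_2$. Therefore $\tilde F(\phi_0)=F(\phi_0)=O(\alpha^7)$. For $v\in V$ we have $F(\phi_0,v)=O(\alpha^4|v|)$. So the bilinear form of $\tilde F$ satisfies
\[
 \tilde F(\phi_0,v)=\tfrac13\alpha^3\delta^\top\dot v+O(\alpha^4|v|),\qquad
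 \tilde F(z,v)=\tfrac13\delta^\top\dot v+O(\alpha|v|).
\]
For $\phi=\phi_0-\alpha^3z$ it follows that
\[
 \tilde F(\phi)=O(\alpha^6),\qquad \tilde F(\phi,v)=O(\alpha^4|v|).
\]
The definition of $r_i$ gives $\dot u^1_i=-\alpha-r_i+O(\alpha^2)$. Hence $v=u^1-\phi$ satisfies $|v|\le C(\alpha^2+r)$, as well as $|v|\le C\alpha$. By Lemma~\ref{lem:form} and~\eqref{eq:small},
\[
 \tilde F(u)=\tilde F(\phi)+2\tilde F(\phi,v)+\tilde F(v)+\sum_{l\ge2}\tilde F(u^l)\ge-C\alpha^6-C\alpha^4r .
\]
For small $\alpha$, the term $\gamma r$ in~\eqref{eq:slack} absorbs $C\alpha^4r$. This proves $q\ge5$.

\subsection{Lower Bounds}\label{app:low}

No assumption on the signs of the weights is made here. With $j=\min\{p,\nu+1\}$, we prove:
\begin{enumerate}[label=(L\arabic*),leftmargin=3.5em,itemsep=1pt]
\item if $\nu\le2$ or $p\le4$, then $\rho(\alpha,\kappa)\ge e^{-\alpha}+\gamma\alpha^{j+1}$;
\item if $\nu\ge3$ and $p\ge5$, then $\rho(\alpha,\kappa)\ge e^{-\alpha}+\gamma\alpha^6$, and $q\ge5$ implies (S4).
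\end{enumerate}

The test systems combine decay at rate $\alpha$ with a rotation that depends on the stage. Let $\omega_1,\dots,\omega_s\in\bR^m$ satisfy $\|\omega_i\|\le\sqrt3\,\alpha$, and let $Y_-\in\bR^m$. There is a unique $(X,Y)\in V\times V^m$ with this $Y_-$ and with
\begin{equation}\label{eq:test}
 X_-=1,\qquad \dot X_i=-\alpha X_i-\ip{\omega_i}{Y_i},\qquad \dot Y_i=-\alpha Y_i+\omega_iX_i .
\end{equation}
As a linear system for the slopes, \eqref{eq:test} has matrix $I+O(\alpha)$. An approximate solution with the correct initial value therefore has an error bounded by a constant times its residual.

The stage Jacobians in~\eqref{eq:test} are $-\alpha I$ plus a skew-symmetric matrix, and their norms are at most $2\alpha$. So all $r_i$ vanish, and Lemma~\ref{lem:real} and~\eqref{eq:energy} give
\begin{equation}\label{eq:Phi}
 e^{2\alpha}\rho(\alpha,\kappa)^2\ge1-\frac{\Phi}{1+\|Y_-\|^2},\qquad \Phi:=F(X)+F(Y).
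\end{equation}
We always take $Y_-=O(\alpha)$. For (L1) it thus suffices to arrange that $\Phi\le-\gamma\alpha^{j+1}$.

\medskip
(Step 1: $\nu=0$ or $p=1$) Take $m=1$, $Y_-=0$ and $\omega_i=\alpha\theta_i$, where $\|\theta\|_\infty\le\sqrt3$. Then $X=1-\alpha t+O(\alpha^2)$ and $\dot Y=\alpha\theta+O(\alpha^2)$. Since $\tau$ vanishes on $V$, \eqref{eq:tauM} and~\eqref{eq:taylor} give
\[
 \Phi=\alpha^2(\theta^\top M\theta-\1^\top M\1)+O(\alpha^3).
\]
If $\1^\top M\1>0$, take $\theta=0$. If $\1^\top M\1<0$, take $\theta=\sqrt3\,\1$. If $\1^\top M\1=0$, then $p\ge2$, so $\nu=0$, and we take $\theta$ with $\theta^\top M\theta<0$. In each case $\Phi\le-\gamma\alpha^2$.

From now on $\nu\ge1$ and $p\ge2$, so $d\ge1$.

\medskip
(Step 2: constant rotation) Take $m=1$, $Y_-=0$ and all $\omega_i$ equal to $\omega$. Put $z=-\alpha+\ii\omega$ and $e_d(x)=\sum_{l\le d}x^l/l!$. The polynomial $e_d(zt)$ lies in $V+\ii V$ and solves~\eqref{eq:test} with residual $O(\alpha^{d+1})$. Hence $X+\ii Y=e_d(zt)+O(\alpha^{d+1})$. Since $\cP_d\subset K$, we also have $F(e_d(zt),v)=O(\alpha^{d+1}|v|)$ for $v\in V$. Therefore
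\begin{equation}\label{eq:const}
 \Phi=\tau\big(e^{2\alpha t}|e_d(zt)|^2\big)+O(\alpha^{2d+2}).
\end{equation}

\emph{Let $p=2$.} Then $d=1$ and $\tau(t^3)\ne0$. The leading term of~\eqref{eq:const} is $-\frac23\tau(t^3)\alpha^3$ for $\omega=0$, and $\frac43\tau(t^3)\alpha^3$ for $\omega=\alpha$. One of them is negative.

\emph{Let $\nu\ge3$ and $p=4$.} Then $d=2$ and $\tau(t^5)>0$. For $\omega=\alpha$ we have $|e_2(zt)|^2=(1-\alpha t)^2(1+\alpha^2t^2)$. By~\eqref{eq:taylor}, $\Phi=-\frac25\tau(t^5)\alpha^5+O(\alpha^6)$.

For the remaining cases, let $\zeta\in V$ denote the solution $X$ for $\omega=0$. The estimates above show that
\begin{equation}\label{eq:zeta}
 F(\zeta,v)=O(\alpha^{d+1}|v|)\quad(v\in V),\qquad F(\zeta)=O(\alpha^{p+1}+\alpha^{2d+2}).
\end{equation}

\medskip
(Step 3: stage-dependent rotation) Let $\xi\in V^m$ stay bounded as $\alpha\to0$, and let $0<\varepsilon\le\alpha$. Take
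\[
 Y_-=\varepsilon\xi_-,\qquad \omega_i=\varepsilon(\dot\xi_i+\alpha\xi_i)/\zeta_i ,
\]
where $\zeta_i=1+O(\alpha)$. The last equation of~\eqref{eq:test} gives $Y=O(\varepsilon)$. The middle one then gives $\eta:=X-\zeta=O(\varepsilon^2)$. Next, $Z=Y-\varepsilon\xi$ satisfies $Z_-=0$ and $\dot Z_i=-\alpha Z_i+\omega_i\eta_i$. Consequently,
\begin{equation}\label{eq:pert}
 Y=\varepsilon\xi+O(\varepsilon^3),\qquad
 \dot\eta_i=-\varepsilon^2\big(\ip{\xi_i}{\dot\xi_i}+O(\alpha)\big).
\end{equation}
With~\eqref{eq:zeta} we obtain
\begin{equation}\label{eq:Phi2}
 \Phi=F(\zeta)+\varepsilon^2F(\xi)+O(\alpha^{d+1}\varepsilon^2+\varepsilon^4).
\end{equation}
In the next three cases $m=1$. In the first two we take $\varepsilon=\theta\alpha$ with a small fixed $\theta>0$, which ensures $|\omega_i|\le\sqrt3\,\alpha$.

\emph{Let $\nu=1$ and $p\ge3$.} Choose $\xi\in K$ with $\tau(t\xi^2)<0$. Then $\Phi=2\theta^2\tau(t\xi^2)\alpha^3+O(\alpha^4)$.

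\emph{Let $\nu=2$ and $d\ge2$.} Choose $\xi=k+2\alpha v$ from Lemma~\ref{lem:inertia}. Then $\Phi\le(-\gamma\theta^2+C\theta^4)\alpha^4+O(\alpha^5)$, and the coefficient is negative for small $\theta$.

\emph{Let $\nu=2$, $d=1$ and $p\ge3$.} Here $F(\zeta)$ may be of order $\alpha^4$, so we need more than~\eqref{eq:Phi2}. We have $t\in K_0$ and $t^2\notin K$. Lemma~\ref{lem:inertia} thus gives $\xi=t+2\alpha v$ with $F(\xi)\le-\gamma\alpha^2$. Take $\varepsilon=\alpha$, so that $\omega_i=\alpha+O(\alpha^2)$. The residuals of the pair $(1-\alpha t,\alpha\xi)$ in~\eqref{eq:test} are
\[
 -\alpha^2c_i+\alpha\omega_i\xi_i=O(\alpha^3),\qquad \omega_i(\zeta_i-1+\alpha c_i)=O(\alpha^3).
\]
Hence $X=1-\alpha t+O(\alpha^3)$ and $Y=\alpha\xi+O(\alpha^3)$. Since $\cP_1\subset K$, the functionals $F(1-\alpha t,\cdot)$ and $F(\alpha\xi,\cdot)$ on $V$ are $O(\alpha^2)$. Also $F(1-\alpha t)=O(\alpha^5)$, because $p\ge3$ and the second series in~\eqref{eq:taylor} has no $x^4$ term. So $\Phi=\alpha^2F(\xi)+O(\alpha^5)\le-\gamma\alpha^4$.

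By~\eqref{eq:d}, $p$ is even when $\nu\ge3$. Steps 1--3 therefore cover all cases of (L1).

\medskip
(Step 4: $\nu\ge3$ and $p\ge5$) Now $p=2d$ and $d\ge3$. Fix any $m$ and any $k\in K_0^m$. Apply Step 3 with $\xi=(1-\alpha t)k$ and $\varepsilon=\alpha^{3/2}$. The bound on $\omega_i$ holds for small $\alpha$.

By (S3), $\xi\in K^m$, so $F(\xi,\cdot)=O(\alpha)$. From~\eqref{eq:K0}, \eqref{eq:zeta} and~\eqref{eq:pert} we get
\begin{align*}
 F(Y)&=-\tfrac23\alpha^6G(k)+O(\alpha^7),\\
 F(X)&=F(\eta)+O(\alpha^7)=\alpha^6\Lambda(k)^\top M\Lambda(k)+O(\alpha^7).
\end{align*}
By~\eqref{eq:Phi},
\begin{equation}\label{eq:six}
 \rho(\alpha,\kappa)\ge e^{-\alpha}+\alpha^6\Big(\tfrac13G(k)-\tfrac12\Lambda(k)^\top M\Lambda(k)\Big)-C_k\alpha^7,
\end{equation}
where $C_k$ and the range of $\alpha$ depend on $k$.

Take $m=1$ and $k=\theta t^{d-1}\in K_0$. The bracket in~\eqref{eq:six} equals $\frac13\theta^2\tau(t^{2d+1})+O(\theta^4)$. By~\eqref{eq:d} it is positive for small $\theta\ne0$. This proves the first part of (L2).

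For the second part, suppose that $\rho(\alpha,\kappa)\le e^{-\alpha}+C\alpha^6$ for small $\alpha$. Letting $\alpha\to0$ in~\eqref{eq:six} shows that the bracket is at most $C$ for every $m$ and $k$. The set
\[
 \mathcal C:=\big\{\big(M^{1/2}\Lambda(k),\,G(k)\big):\ m\ge1,\ k\in K_0^m\big\}\subset\bR^s\times\bR
\]
is a convex cone, since tuples can be scaled and concatenated. It is disjoint from the open convex set $\mathcal D:=\{(x,g):\frac13g>C+\frac12\|x\|^2\}$. Hence some linear functional $(x,g)\mapsto\beta g-y^\top x$ is nonpositive on $\mathcal C$ and positive on $\mathcal D$. As $(0,g)\in\mathcal D$ for large $g$, we have $\beta>0$. Then (S4) holds with $\delta=M^{1/2}y/\beta$.

\subsection{Proof of Theorems~\ref{thm:order} and~\ref{thm:barrier}}

Consider Theorem~\ref{thm:order}. If $b\ge0$, then Section~\ref{app:up} gives $q\ge\min\{p,\nu+1\}$, and (L1) and (L2) give the reverse inequality.

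If some weight is negative, apply Lemma~\ref{lem:real} with $n=1$, taking $J_i=-2\alpha$ when $b_i<0$ and $J_i=-\alpha$ otherwise. This gives
\[
 \rho(\alpha,\kappa)\ge1-\alpha+\alpha\sum_{b_i<0}|b_i|+O(\alpha^2),
\]
so $q\le0$. The Lipschitz bound gives $\rho(\alpha,\kappa)\le1+O(\alpha)$, so $q=0$.

For Theorem~\ref{thm:barrier}, monotonicity in $\kappa$ lets us take $\kappa=2$. We may then replace the method by an irreducible one. Since $j\le5$, the claim follows from (L1) and (L2). Both were derived through Lemma~\ref{lem:real}, which uses only autonomous $C^1$ fields. \qed

\section{Proofs of Results in Section~\ref{sec:lob}}\label{app:lob}

\subsection{Proof of Theorem~\ref{thm:lob}(i)}

(Solvability) We use the following known result; see~\cite[Theorems IV.14.2 and IV.14.4]{HW96} and, for continuous $f$, \cite[Section 4.1]{KB26}. If $A$ is invertible, all $b_i$ are positive and $[b]A^{-1}+A^{-\top}[b]\succeq0$, then the stage equations have a unique solution for every $h>0$ and every continuous $f$ with a negative one-sided Lipschitz constant.

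By~\eqref{eq:Vlob}, an element of $V$ with $u_-=0$ and all $u_i=0$ is zero, so $A$ is invertible. The matrix inequality follows by congruence from $[b]A+A^\top[b]=M+bb^\top\succeq0$.

\medskip
(Upper bound) We use the variable $\sigma=2t-1$, and primes now denote $d/d\sigma$. The nodes $\sigma_1,\dots,\sigma_4$ are $-1,-r,r,1$ with $r=1/\sqrt5$. For a smooth function $H$,
\[
 \tau(H)=H(-1)-H(1)+\tfrac16\big(H'(-1)+H'(1)\big)+\tfrac56\big(H'(-r)+H'(r)\big).
\]
By the remainder formula of Lobatto quadrature, $\tau(H)$ is a positive multiple of a value of $H^{(7)}$ on $[-1,1]$.

By~\eqref{eq:Vlob}, an element $u\in V^n$ is described by $u_-$ and an $\bR^n$-valued cubic polynomial $g$:
\begin{equation}\label{eq:param}
 \begin{gathered}
 u_i=g(\sigma_i),\qquad u_+=g(1),\\
 \dot u_1=2g'(-1)+12\big(g(-1)-u_-\big),\qquad \dot u_i=2g'(\sigma_i)\quad(i\ge2).
 \end{gathered}
\end{equation}
Put $N=\|g\|^2\in\cP_6$. The inequalities $\ip{\dot u_i}{u_i}\le-\alpha\|u_i\|^2$, which hold for every increment, become
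\begin{equation}\label{eq:cons}
 N'(\sigma_i)\le-\alpha N(\sigma_i)\quad(i\ge2),\qquad
 N'(-1)\le-(\alpha+12)N(-1)+12\ip{g(-1)}{u_-}.
\end{equation}

In place of the exponential weight in~\eqref{eq:energy} we use
\[
 \psi(\sigma):=\frac{T+\sigma}{T-\sigma},\qquad \frac{\psi'}{\psi}=\frac{2T}{T^2-\sigma^2},\qquad \psi(\pm1)=w^{\pm1}.
\]
The definition of $T$ says that $T>1$ and
\begin{equation}\label{eq:T}
 \frac{2T}{T^2-1/5}\le\alpha,\qquad w\le\alpha+6,
\end{equation}
with equality in at least one of the two. Put $L=2T/(T^2-1)=(w-w^{-1})/2$ and $\beta=1+(\alpha-L)/6$. Since $1<w\le\alpha+6$,
\[
 w\beta=\frac{1+2(\alpha+6)w-w^2}{12}>1+\frac\alpha6 .
\]

The function $\psi N$ differs from $2TN(T)/(T-\sigma)$ by a polynomial in $\cP_6$. The seventh derivative of $1/(T-\sigma)$ is positive on $[-1,1]$. Hence $\tau(\psi N)\ge0$, with equality if $N(T)=0$. By~\eqref{eq:cons} and~\eqref{eq:T}, $(\psi N)'(\pm r)\le0$. Using~\eqref{eq:cons} at the two endpoints, we obtain
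\begin{equation}\label{eq:chain}
 0\le\tau(\psi N)\le-w\beta N(1)+w^{-1}\big(2\ip{g(-1)}{u_-}-\beta N(-1)\big).
\end{equation}
Multiplication by $w\beta$ gives
\begin{equation}\label{eq:final}
 (w\beta)^2\|u_+\|^2\le\|u_-\|^2-\|u_--\beta g(-1)\|^2 .
\end{equation}
Thus $\rho(\alpha,\infty)\le1/(w\beta)$, which is the value in~\eqref{eq:lob}.

\medskip
(Sharpness) Identify $\bR^2$ with $\bC$. Define $u$ by~\eqref{eq:param} with
\[
 g(\sigma)=(T-\sigma)\big(\sigma^2-\tfrac15+z\big),\qquad u_-=\beta g(-1),
\]
where $z\in\bC$ has $\re z\ge0$. Then $N(T)=0$ and $N(\pm1)\ne0$. We choose $z$ so that
\begin{equation}\label{eq:zcond}
 \re\frac{4}{4/5+z}=w-1-\alpha .
\end{equation}
Since $2/(T-1)=w-1$, this is the condition $N'(1)=-\alpha N(1)$.

If $w=\alpha+6$, take $z=0$. Then~\eqref{eq:zcond} holds, and $N$ and $N'$ vanish at $\pm r$.

If $w<\alpha+6$, then $\alpha=2T/R$ with $R=T^2-1/5$. We take $z$ on the circle $|z-R|=R$. The left-hand side of~\eqref{eq:zcond} equals $5$ at $z=0$ and is less than $2/R$ at $z=2R$. The right-hand side satisfies
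\[
 5>w-1-\alpha=\frac{2(T+1)}{T^2-1}-\frac{2T}R>\frac2R .
\]
So~\eqref{eq:zcond} has a solution $z\ne0$ on the circle. There $\re(1/z)=1/(2R)$, and hence, at $\sigma=\pm r$,
\[
 \frac{N'}N=-\frac{2}{T-\sigma}+\frac{2\sigma}{R}=-\frac{2T}R=-\alpha .
\]

In both cases $N/(T-\sigma)^2$ is even, so $(N'/N)(-1)+(N'/N)(1)=-2L$. Therefore
\[
 (N'/N)(-1)=\alpha-2L=-(\alpha+12)+12\beta .
\]
Equality thus holds throughout~\eqref{eq:cons}, and $(\psi N)'(\pm r)=0$. It follows that equality holds in~\eqref{eq:chain} and~\eqref{eq:final}, so $|u_+|=|u_-|/(w\beta)$.

It remains to realize $u$ by a vector field. If $z\ne0$, all $u_i$ are nonzero, and $J_i=\dot u_i/u_i$ has real part $-\alpha$. Take $h=1$, $t_k=0$ and $f(t,x)=J(t)x$, where $J$ is continuous, $\re J\le-\alpha$ and $J(c_i)=J_i$. Then $u$ is an increment of $f$.

If $z=0$, define $J_1$ and $J_4$ in the same way, and take $J_2=J_3=-1/\varepsilon$ with $0<\varepsilon\le1/\alpha$. Let $u^\varepsilon$ be the resulting increment with initial value $u_-$, and put $v=u^\varepsilon-u$. Then $v_-=0$, $\dot v_i=J_iv_i$ for $i=1,4$, and $\dot v_i=-v_i/\varepsilon-\dot u_i$ for $i=2,3$. Since $M\succeq0$, \eqref{eq:tauM} gives
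\[
 |v_+|^2\le2\sum_ib_i\re(\dot v_i\bar v_i)\le\frac\varepsilon2\big(b_2|\dot u_2|^2+b_3|\dot u_3|^2\big).
\]
So $u^\varepsilon_+\to u_+$ as $\varepsilon\to0$. In both cases $\rho(\alpha,\infty)\ge1/(w\beta)$. \qed

\subsection{Proof of Theorem~\ref{thm:lob}(ii)}

For small $\alpha$, the first relation in~\eqref{eq:T} is an equality. With $\theta=1/T$ we have, up to $O(\theta^7)$,
\[
 \alpha=2\theta+\tfrac25\theta^3+\tfrac2{25}\theta^5,\qquad
 \log w=2\theta+\tfrac23\theta^3+\tfrac25\theta^5,\qquad
 \beta=1-\tfrac4{15}\theta^3-\tfrac8{25}\theta^5 .
\]
Hence $\log(w\beta)=\alpha-\frac8{225}\theta^6+O(\theta^7)$. Since $\theta=\alpha/2+O(\alpha^3)$,
\[
 \rho(\alpha,\infty)=e^{-\alpha}+\frac{\alpha^6}{1800}+O(\alpha^7).
\]

For the lower bound we return to the variable $t$, and apply~\eqref{eq:six} with $\kappa=2$ and $k=t^2$. Here $G(k)=\tau(t^7)=1/300$ and $\Lambda(k)=(2c_i^3)_i$. Since $c_2c_3=1/5$ and $b_1=1/12$, the vector $\Lambda(k)$ consists of the slopes of $g+\iota/30$, where $g$ is a cubic with
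\[
 \frac{dg}{dt}=2t^3-2(t-c_2)(t-c_3)(t-1).
\]
By~\eqref{eq:tauM} and~\eqref{eq:Vlob}, $\Lambda(k)^\top M\Lambda(k)=1/900$. The bracket in~\eqref{eq:six} is therefore $1/900-1/1800=1/1800$. The claim follows from $\rho(\alpha,2)\le\rho(\alpha,\kappa)\le\rho(\alpha,\infty)$. \qed

\end{document}
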